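\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\nJ}[1]{\|#1\|_{2,\mathcal{J}}}

\begin{document}

\title{A Short Proof of the Group-Sparse Error Bound for Channel Estimation in Wideband Fluid Antenna Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel estimation in a wideband fluid antenna system can be posed as the recovery of a signal that is nearly group sparse in a coherent dictionary. Dong, Wan, Li, Qiu and Caire bound the error of mixed-norm minimization for this problem under a dictionary-adapted group restricted isometry property. This paper gives a short, self-contained proof of their bound. First, we replace the tail of the error by an average of randomly drawn groups, following Maurey's empirical method. One variance computation then gives a linear inequality for the error. Second, we show that this yields smaller constants under a weaker hypothesis, including an extra factor $k^{-1/2}$ on the approximation term at group sparsity $k$. Third, we show that the statement as printed needs two corrections: its noise constant is misprinted, and a positivity condition is omitted.
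\end{abstract}

\begin{IEEEkeywords}
Fluid antenna system, compressed sensing, group sparsity, tight frame, empirical method.
\end{IEEEkeywords}

\section{Introduction}
A fluid antenna system (FAS) gains diversity by changing the positions of its antennas within a small aperture~\cite{wong}. To choose these positions over a wide band, the receiver must reconstruct the channel on a dense space-frequency grid from few samples. Dong \emph{et al.}~\cite{dong} model this channel as group sparse in a coherent dictionary. Their main result~\cite[Theorem~1]{dong} bounds the reconstruction error under the dictionary-adapted group restricted isometry property (D-GRIP).

The proofs of such bounds that we know follow two routes. The first, used by Cand\`es, Romberg and Tao~\cite{crt}, sorts the coefficients of the error and cuts them into blocks. It was extended to group sparsity in~\cite{eldar} and to tight frames in~\cite{cenr}, and the proof in~\cite{dong} combines these two extensions. Group sparsity in a tight frame was treated earlier in~\cite{wang}, under conditions such as $\delta_k<0.307$. The second route writes the tail of the error as a convex combination of sparse vectors with bounded entries~\cite{cai,xu}. It gives sharp thresholds for orthonormal bases~\cite{cai}, and Baker~\cite{baker} used it in a short proof for tight frames with $\delta_{2k}<2/3$.

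A different tool, Maurey's empirical method~\cite{pisier}, approximates a vector by an average of random one-term vectors. Rudelson and Zhou~\cite[Lemma~2.5]{rz} separate the large coefficients and apply it to the rest, assuming a restricted eigenvalue condition that a tight frame need not satisfy. Oliveira~\cite[Lemma~5.1]{oliveira} uses it to transfer lower bounds on a quadratic form from sparse vectors to all vectors. Lecu\'e and Mendelson~\cite[Lemma~2.7 and Theorem~B]{lm} deduce exact recovery in the standard basis from a lower isometry bound and bounded column norms. Our only lemma is a variant of these results, and the sampling idea is not ours.

This paper brings that idea to mixed-norm recovery with an arbitrary tight frame, with three outcomes:
\begin{enumerate}
\item \textit{A short proof}: After the usual consequences of feasibility and minimality, the error bound follows from one variance computation. The error is never sorted, and no decomposition theorem is invoked.
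\item \textit{A stronger bound}: Both constants of~\cite{dong} are reduced, and the upper isometry bound is needed only on single groups.
\item \textit{A corrected statement}: Read literally, \cite[Theorem~1]{dong} is false. We prove the statement to which its own derivation leads, and give a counterexample for each of the two corrections.
\end{enumerate}

Section~II sets up the problem and recalls the bound of~\cite{dong}. Section~III states our result and compares the proofs, and Section~IV concludes. Appendix~\ref{app:proof} contains the proof and Appendix~\ref{app:examples} the counterexamples.

\textit{Notation}: Vectors and matrices are bold, $(\cdot)^H$ is the conjugate transpose, and $\mb e_1$ is the first standard basis vector. For a random vector $\boldsymbol\xi$, we write $\Var\boldsymbol\xi=\E\nt{\boldsymbol\xi-\E\boldsymbol\xi}^2$. Numbered results in cited papers refer to their arXiv versions.

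\section{System Model}
This section describes the observations and the recovery program, and then fixes the statement to be proved.

\subsection{Observation Model and Recovery Program}
Let $\mb S\in\mathbb C^{m\times n}$ be a sampling matrix and $\mb g_0\in\mathbb C^n$ a signal, which in~\cite{dong} is the vectorized space-frequency channel. We observe
\begin{equation}
\mb y_0=\mb S\mb g_0+\mb z,\qquad \nt{\mb z}\le\varepsilon .
\label{eq:model}
\end{equation}
The dictionary $\mb D\in\mathbb C^{n\times d}$ is an arbitrary tight frame, normalized as in~\cite[Appendix~A]{dong} by $\mb D\mb D^H=\mb I$. Hence, for all $\mb h$ and $\mb x$,
\begin{equation}
\nt{\mb D^H\mb h}=\nt{\mb h},\qquad \nt{\mb D\mb x}\le\nt{\mb x}.
\label{eq:frame}
\end{equation}

Let $\mathcal J=\{\mathcal I_j\}_{j=1}^J$ partition $\{1,\dots,d\}$ into groups of any sizes. For $\mb x\in\mathbb C^d$, let $\mb x[j]\in\mathbb C^d$ agree with $\mb x$ on $\mathcal I_j$ and vanish elsewhere. For a set $T$ of group indices, put
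\begin{equation*}
\mb x_T=\sum_{j\in T}\mb x[j],\qquad \nJ{\mb x}=\sum_{j=1}^J\nt{\mb x[j]}.
\end{equation*}
We call $\mb x$ \textit{group $s$-sparse} if at most $s$ of the $\mb x[j]$ are nonzero. The estimate $\hat{\mb g}$ is any solution of
\begin{equation}
\min_{\mb g\in\mathbb C^n}\ \nJ{\mb D^H\mb g}
\quad\text{s.t.}\quad \nt{\mb S\mb g-\mb y_0}\le\varepsilon .
\label{eq:program}
\end{equation}
Throughout, $k$ and $P$ are positive integers, $\rho=k/P$, and
\begin{equation*}
\sigma=\nJ{\mb D^H\mb g_0-(\mb D^H\mb g_0)^{(k)}},
\end{equation*}
where $(\cdot)^{(k)}$ keeps the $k$ groups of largest Euclidean norm.

\begin{definition}[D-GRIP~\cite{dong}]
Let $\Sigma_s$ be the set of all $\mb D\mb x$ with $\mb x$ group $s$-sparse. The matrix $\mb S$ has the D-GRIP of order $s$ with constant $\delta_s\ge0$ if, for all $\mb v\in\Sigma_s$,
\begin{equation*}
(1-\delta_s)\nt{\mb v}^2\le\nt{\mb S\mb v}^2\le(1+\delta_s)\nt{\mb v}^2 .
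\end{equation*}
\end{definition}

\subsection{The Bound of Dong et al.}
\label{sec:target}
Let $\delta_{k+P}<1$. For $c>0$, put $a=\sqrt{1+1/c}$ and $b=\sqrt{1/\rho-1-c}$, where $b$ is understood to be real. The bound in question is
\begin{equation}
\nt{\hat{\mb g}-\mb g_0}\le C_0\,\sigma+C_1\,\varepsilon,
\label{eq:target}
\end{equation}
with
\begin{align}
C_0&=2\,\frac{a\sqrt{1-\delta_{k+P}}+\sqrt{1+\delta_P}}{b\sqrt{1-\delta_{k+P}}-\sqrt{1+\delta_P}},
\label{eq:C0}\\
C_1&=\frac{2}{b\sqrt\rho\sqrt{1-\delta_{k+P}}-\sqrt\rho\sqrt{1+\delta_P}},
\label{eq:C1}
\end{align}
whenever the denominators are positive, that is,
\begin{equation}
b\sqrt{1-\delta_{k+P}}>\sqrt{1+\delta_P}.
\label{eq:positive}
\end{equation}

This differs from the printed statement in two places. First, the second factor $\sqrt\rho$ in~\eqref{eq:C1} is missing in~\cite{dong}. Since $b\sqrt\rho<1$, the printed $C_1$ is always negative. Solving the final inequalities of~\cite[Appendix~A]{dong} for the error gives exactly~\eqref{eq:C0} and~\eqref{eq:C1}. Second, that step requires~\eqref{eq:positive}, which is not stated in~\cite{dong}. Appendix~\ref{app:examples} shows that the theorem fails if either correction is left out.

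\section{Recovery Guarantee Based on Group Sparsity}
This section states a stronger bound, derives~\eqref{eq:target} from it, and explains where the proof saves work.

\subsection{Error Bound}
\begin{theorem}[Error Bound]
\label{thm:main}
Let $\mb D\mb D^H=\mb I$, and let $\alpha,\beta>0$ satisfy
\begin{align}
\nt{\mb S\mb v}&\ge\alpha\nt{\mb v}\quad\text{for all }\mb v\in\Sigma_{k+P},
\label{eq:lower}\\
\nt{\mb S\mb v}&\le\beta\nt{\mb v}\quad\text{for all }\mb v\in\Sigma_1 .
\label{eq:upper}
\end{align}
If $\alpha>\beta\sqrt\rho$, then for every $\mb g_0\in\mathbb C^n$ observed as in~\eqref{eq:model}, every solution of~\eqref{eq:program} obeys
\begin{equation}
\nt{\hat{\mb g}-\mb g_0}\le\frac{2}{\alpha-\beta\sqrt\rho}\left(\frac{\beta\,\sigma}{\sqrt P}+\varepsilon\right).
\label{eq:main}
\end{equation}
\end{theorem}
\textit{Proof}: We keep $k$ groups of $\mb D^H(\hat{\mb g}-\mb g_0)$ and replace the others by an unbiased average of $P$ random groups. Then we apply~\eqref{eq:lower} and take expectations. The full argument is in Appendix~\ref{app:proof}. \hfill$\blacksquare$

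\begin{corollary}[{\cite[Theorem~1]{dong}, corrected}]
\label{cor:dong}
Under the hypotheses of Section~\ref{sec:target}, the bound~\eqref{eq:target} holds, even with $C_0/\sqrt k$ in place of $C_0$.
\end{corollary}
\textit{Proof}: Since $\Sigma_1\subseteq\Sigma_P$, we may take $\alpha=\sqrt{1-\delta_{k+P}}$ and $\beta=\sqrt{1+\delta_P}$. By $b\sqrt\rho<1$ and~\eqref{eq:positive},
\begin{equation*}
\alpha-\beta\sqrt\rho>\sqrt\rho\,(b\alpha-\beta)>0 .
\end{equation*}
So Theorem~\ref{thm:main} applies, and its coefficient of $\varepsilon$ is less than $C_1$. As $\rho P=k$, its coefficient of $\sigma$ is less than $2\beta/\big(\sqrt k\,(b\alpha-\beta)\big)<C_0/\sqrt k$. \hfill$\blacksquare$

The assumption in~\cite{dong} that $\mb g_0\in\Sigma_k$ is not needed. In terms of a single isometry constant, Theorem~\ref{thm:main} applies whenever
\begin{equation*}
\delta_{k+P}<\frac{P-k}{P+k}.
\end{equation*}
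For $P=6k$ this reads $\delta_{7k}<5/7$, which covers the condition $\delta_{7k}\le0.6$ used in~\cite{cenr} for groups of size one. At $\delta_{7k}\le1/2$, the error is at most $4.9\,\sigma/\sqrt k+9.7\,\varepsilon$, against the $30\,\sigma/\sqrt k+62\,\varepsilon$ reported there.

\begin{remark}[Other Frame Bounds]
If $\mb D\mb D^H=A\mb I$ with $A>0$, dividing $\mb D$ by $\sqrt A$ changes neither the sets $\Sigma_s$ nor the solutions of~\eqref{eq:program}. Both results therefore hold with $\sigma/\sqrt A$ in place of $\sigma$.
\end{remark}

\subsection{Comparison with Earlier Proofs}
The proofs in~\cite{dong,cenr,baker} and ours share the elementary constraints~\eqref{eq:tube} and~\eqref{eq:cone} on the error $\mb h=\hat{\mb g}-\mb g_0$ and its coefficients $\mb u=\mb D^H\mb h$. They differ in what follows.

The block proofs~\cite{dong,cenr} sort and partition the tail of $\mb u$, bound the sum of the block norms, and apply the isometry property block by block. They must then pass from the leading part $\mb u'$ of $\mb u$ back to $\mb h$ and solve a quadratic inequality with auxiliary parameters. The passage back is delicate, because the D-GRIP controls $\nt{\mb D\mb u'}$, which for a redundant frame can be smaller than $\nt{\mb u'}$. A further lemma handles this in~\cite[Lemma~2.5]{cenr}. In~\cite[Appendix~A-C]{dong} one norm is replaced by the other without justification, so Corollary~\ref{cor:dong} also closes a gap in that argument.

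The proof in~\cite{baker} sorts $\mb u$ and invokes the decomposition of~\cite{cai,xu}. It continues with a polarization identity, a frame identity for the cross term, a completion of the square, and a separate estimate of the tail.

Here the single computation~\eqref{eq:chain} replaces all these steps. The random sparse vector has mean exactly $\mb u$, so its image under $\mb D$ has mean exactly $\mb h$. The whole error is thus bounded at once, and the redundancy of $\mb D$ requires no extra step.

Keeping $k$ groups fixed is what preserves the full range of parameters. Sampling all of $\mb u$, as in~\cite{oliveira,lm}, would lead our argument to the condition $\alpha>2\beta\sqrt{k/(k+P)}$. For small $\rho$ this loses almost a factor of two and does not follow from~\eqref{eq:positive}.

\section{Conclusion}
We proved the corrected error bound of~\cite{dong}, with better constants, from one variance computation. The argument uses a lower isometry bound on $k+P$ groups and an upper bound on one group. It does not reach the sharp thresholds of~\cite{cai} or the case $P=k$ of~\cite{baker}, neither of which is claimed in~\cite{dong}. As in~\cite{dong}, tightness and the isometry bounds are hypotheses, which must be checked separately for a given FAS dictionary and pilot pattern.

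\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
\subsection{Sampling the Tail}
We use the identity
\begin{equation}
\E\nt{\boldsymbol\xi}^2=\nt{\E\boldsymbol\xi}^2+\Var\boldsymbol\xi
\label{eq:variance}
\end{equation}
and the fact that variances of independent vectors add. Both follow by expanding the square.

\begin{lemma}
\label{lem:sampling}
Assume~\eqref{eq:lower} and~\eqref{eq:upper}. For every $\mb u\in\mathbb C^d$ and every set $T$ of at most $k$ group indices,
\begin{equation*}
\alpha\nt{\mb D\mb u}\le\nt{\mb S\mb D\mb u}+\frac{\beta}{\sqrt P}\nJ{\mb u_{T^c}} .
\end{equation*}
\end{lemma}
\textit{Proof}: Put $L=\nJ{\mb u_{T^c}}$. If $L=0$, the claim follows from~\eqref{eq:lower}. Otherwise, let
\begin{equation*}
\mb w=L\,\frac{\mb u[j]}{\nt{\mb u[j]}}
\quad\text{with probability}\quad\frac{\nt{\mb u[j]}}{L},
\end{equation*}
where $j$ ranges over the indices outside $T$ with $\mb u[j]\ne\mb 0$. Then $\E\mb w=\mb u_{T^c}$. Since $\mb w$ is group $1$-sparse with norm $L$, \eqref{eq:upper} and~\eqref{eq:frame} give $\nt{\mb S\mb D\mb w}\le\beta L$.

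Take independent copies $\mb w_1,\dots,\mb w_P$ of $\mb w$ and set
\begin{equation*}
\mb x=\mb u_T+\frac1P\sum_{i=1}^P\mb w_i .
\end{equation*}
Every value of $\mb x$ is group $(k+P)$-sparse, and $\E\mb x=\mb u$. Using~\eqref{eq:lower} in the second line and~\eqref{eq:variance} in the others,
\begin{equation}
\begin{aligned}
\alpha^2\nt{\mb D\mb u}^2
&\le\alpha^2\,\E\nt{\mb D\mb x}^2\\
&\le\E\nt{\mb S\mb D\mb x}^2\\
&=\nt{\mb S\mb D\mb u}^2+\Var(\mb S\mb D\mb w)/P\\
&\le\nt{\mb S\mb D\mb u}^2+\beta^2L^2/P .
\end{aligned}
\label{eq:chain}
\end{equation}
The last line is at most $\big(\nt{\mb S\mb D\mb u}+\beta L/\sqrt P\big)^2$. \hfill$\blacksquare$

\subsection{Bounding the Recovery Error}
Put $\mb h=\hat{\mb g}-\mb g_0$, $\mb u=\mb D^H\mb h$ and $\mb f=\mb D^H\mb g_0$. Let $T$ index the groups kept in $\mb f^{(k)}$, so that $\sigma=\nJ{\mb f_{T^c}}$. We first derive the standard tube and cone constraints~\cite{crt,cenr}. Both $\hat{\mb g}$ and $\mb g_0$ are feasible in~\eqref{eq:program}, so
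\begin{equation}
\nt{\mb S\mb h}\le2\varepsilon .
\label{eq:tube}
\end{equation}
Minimality of $\hat{\mb g}$ and the triangle inequality on $T$ and on $T^c$ give
\begin{align*}
\nJ{\mb f_T}+\sigma&\ge\nJ{\mb f+\mb u}\\
&\ge\nJ{\mb f_T}-\nJ{\mb u_T}+\nJ{\mb u_{T^c}}-\sigma .
\end{align*}
By Cauchy--Schwarz and~\eqref{eq:frame}, $\nJ{\mb u_T}\le\sqrt k\,\nt{\mb u}=\sqrt k\,\nt{\mb h}$. Hence
\begin{equation}
\nJ{\mb u_{T^c}}\le\sqrt k\,\nt{\mb h}+2\sigma .
\label{eq:cone}
\end{equation}
Since $\mb D\mb u=\mb h$, inserting~\eqref{eq:tube} and~\eqref{eq:cone} into Lemma~\ref{lem:sampling} yields
\begin{equation*}
\alpha\nt{\mb h}\le2\varepsilon+\beta\sqrt\rho\,\nt{\mb h}+\frac{2\beta\sigma}{\sqrt P},
\end{equation*}
which rearranges to~\eqref{eq:main}. \hfill$\blacksquare$

\section{Counterexamples to the Uncorrected Statement}
\label{app:examples}
Both examples have $\mb D=\mb I$, groups of size one and a $1$-sparse signal, so that $\mb g_0\in\Sigma_k$ and $\sigma=0$.

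\subsection{The Noise Constant}
Let $\mb S=\mb I$, so that all isometry constants can be taken to be zero. Choose $k=1$, $P=4$ and $c=1$. Then $b=\sqrt2$ and~\eqref{eq:positive} holds. For $\varepsilon>0$, let $\mb g_0=2\varepsilon\mb e_1$ and $\mb z=-\varepsilon\mb e_1$. The zero vector is feasible, so $\hat{\mb g}=\mb 0$ and the error is $2\varepsilon$. With the printed $C_1$, the right side of~\eqref{eq:target} is negative.

\subsection{The Positivity Condition}
Given any $k$ and $P$, let $n=k+P+1$ and $\mb q=(n,1,\dots,1)^T\in\mathbb C^n$. Let $\mb S$ be the orthogonal projection onto $\mb q^\perp$. A $(k+P)$-sparse vector $\mb v$ has a zero entry, so $|\mb q^H\mb v|^2\le(\nt{\mb q}^2-1)\nt{\mb v}^2$. Therefore
\begin{equation*}
\nt{\mb v}^2/\nt{\mb q}^2\le\nt{\mb S\mb v}^2\le\nt{\mb v}^2,
\end{equation*}
and the D-GRIP holds with $\delta_{k+P}=1-\nt{\mb q}^{-2}<1$.

Take $\mb g_0=n\mb e_1$ and $\varepsilon=0$. The vector $\mb g_0-\mb q$ is feasible and has objective value $n-1$, while $\mb g_0$ has value $n$. Thus $\hat{\mb g}\ne\mb g_0$ although $\sigma=\varepsilon=0$. No finite constants make~\eqref{eq:target} valid under $\delta_{k+P}<1$ alone.

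\end{document}
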